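# A Slower Jammer Can Be Stronger: Capacity Profiles of Arbitrarily Varying Channels under Block-Restricted Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-restricted jammer must keep the state of a finite Arbitrarily Varying Channel (AVC) fixed on consecutive blocks of $J$ symbols. We ask how the deterministic capacities depend on $J$. Up to scaling and uniform approximation, the maximum and average error capacities obey exactly three laws: they are ordered, they are superadditive per block, and they have a common limit. Hence a change from $J$ to $K$ is harmless for every channel only if $J$ divides $K$. The block lengths at which the limit is attained can form any additive semigroup. For strictly positive AVCs with distinct rows, whose compound channel has a sharp interior optimum with distinct output distributions, we determine the maximum error capacity up to $o(1/J)$. The term of order $1/J$ is given by a finite matrix game and can oscillate. For an open set of AVCs with binary input, output and state, the maximum error capacity drops at a positive fraction of all block lengths.

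***Index Terms*—Arbitrarily varying channel, block-restricted jamming, maximum error, coherence time, superadditivity.**

## I. Introduction

Links in shared spectrum are disturbed by transmitters whose signals are unknown but whose switching speed is limited. A protocol designer who can lengthen the slots of such an interferer would expect to gain by doing so. The designer might also expect that a rate which is safe for one slot length is safe for all longer ones. This work examines these expectations.

The standard model for unknown interference is the AVC of Blackwell, Breiman and Thomasian [1]. Arendt, Nötzel and Boche [2] introduced the $J$-block-restricted jammer, which is synchronized with the sender and changes its state only at multiples of $J$. For channels with distinct rows they proved that the maximum error capacity is positive for large $J$. They also gave a lower bound of at most one bit per block and an upper bound based on independent block states. They did not compare different values of $J$.

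For random states, McEliece and Stark [3] introduced channels with block interference and reported capacity to be an increasing function of the memory length. Yang, Durisi, Koch and Polyanskiy [4] found that the best rate at a fixed code length is not monotone in the coherence time of a fading channel. That effect comes from a loss of diversity, whereas we consider unlimited code length.

We show that a slower jammer can be stronger, and we determine by how much. Theorem 1 describes all capacity sequences up to scaling and uniform approximation, with alphabets that depend on the sequence and the accuracy. Theorem 2 describes exactly the possible sets of optimal block lengths. Its construction also shows that monotonicity fails for block interference with arbitrary component channels. Theorem 3 finds the $1/J$ term of the maximum error capacity for the regular AVCs of Definition 2. It shows that the effect survives noise and perturbation, even for binary alphabets.

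We use the coding theorems of Ahlswede [5], [6] and Csiszár and Körner [7], additive secret sharing (cf. [8]), and an identity of Tang and Polyanskiy [9] for constant composition inputs.

**Outline of the paper.** Section II fixes the model and states the three laws. Section III proves that there are no others, up to scaling and approximation. Section IV treats optimal block lengths, and Section V treats long blocks. The proofs of Lemmas 2–4 are given in the Appendix.

## II. Notation, Definitions and Channel Models

Logarithms are natural, $\mathbb N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The distributions on a finite set $\mathcal X$ form the set $\mathcal P(\mathcal X)$. An AVC is a family $(W_s)_{s\in\mathcal S}$ of channels from $\mathcal X$ to $\mathcal Y$, with all three sets finite and $|\mathcal X|\ge2$. Its *rows* are the distributions $w(\cdot|x,s)$. It is *left-invertible* if its $|\mathcal X||\mathcal S|$ rows are linearly independent. Bold letters denote words of length $J$, and
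$$W_s^J(\mathbf y|\mathbf x)=\prod_{l=1}^Jw(y_l|x_l,s).$$

**Definition 1 (Block-Restricted Jamming [2]).** The numbers $C_J^{\max}$ and $\overline C_J$ are the deterministic code capacities, per symbol, under maximum and average error when the state must be constant on each block $\{iJ+1,\ldots,(i+1)J\}$. Equivalently, they are $1/J$ times the capacities of the AVC $(W_s^J)_{s\in\mathcal S}$.

For a channel $U$ from $\mathcal X^J$ to $\mathcal S$, put $W_U(\cdot|\mathbf x)=\sum_sU(s|\mathbf x)W_s^J(\cdot|\mathbf x)$. We write $W_\mu$ if $U(\cdot|\mathbf x)=\mu$ for all $\mathbf x$. Define
$$F_J=\min_U\max_PI(P;W_U),\qquad G_J=\min_\mu\max_PI(P;W_\mu),\qquad C_\infty=\max_p\min_sI(p;W_s).$$
The upper bound of [2] is $G_J/J$. We need the following known results.

**Lemma 1 (Coding Theorems).**

1. $JC_J^{\max}\le F_J$. Equality holds if the sets $\operatorname{conv}\{W_s^J(\cdot|\mathbf x)\}_{s\in\mathcal S}$, $\mathbf x\in\mathcal X^J$, are pairwise disjoint [6], [7].
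2. $J\overline C_J\le G_J$. Equality holds if $\overline C_J>0$ [1], [5].
3. A left-invertible AVC has $C_1^{\max}>0$ [2, Theorem 1 and Lemma 1].
4. If the state is constant throughout the transmission, the capacity is $C_\infty$ under both criteria [10].

A sequence $f$ is *superadditive* if $f(J+K)\ge f(J)+f(K)$ for all $J,K\in\mathbb N$.

**Lemma 2 (Three Laws).** For every AVC, $0\le C_J^{\max}\le\overline C_J\le C_\infty$. The sequences $JC_J^{\max}$ and $J\overline C_J$ are superadditive. Both $C_J^{\max}$ and $\overline C_J$ converge to $C_\infty$.

## III. Capacity Profiles

In this section we prove a converse to Lemma 2.

**Theorem 1.** For real sequences $(a_J)$ and $(b_J)$ the following are equivalent.

1. We have $0\le a_J\le b_J$, the sequences $Ja_J$ and $Jb_J$ are superadditive, and $a_J,b_J$ converge to the same finite limit.
2. For every $\varepsilon>0$ there are an AVC and a number $L>0$ such that
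$$\bigl|C_J^{\max}/L-a_J\bigr|\le\varepsilon,\qquad\bigl|\overline C_J/L-b_J\bigr|\le\varepsilon\qquad\text{for all }J\in\mathbb N.$$

The AVC in the second statement can be chosen left-invertible.

**Remark 1.** Left-invertible AVCs have distinct rows and thus satisfy the hypothesis of [2, Theorems 3 and 4]. Take $b_J=1$ and $a_J=(N/J)\lfloor J/N\rfloor$. Then the upper bound of [2] exceeds $C_J^{\max}$ by an arbitrarily large factor for all $J<N$ at once.

*Proof of Theorem 1.* The properties in the first statement survive scaling and uniform limits. By Lemma 2, the second statement therefore implies the first.

Conversely, let $f(J)=Ja_J$ and $g(J)=Jb_J$, and let $c$ be the common limit. Fekete's lemma gives $a_J\le b_J\le c$. Choose an even $N$ with $a_J\ge c-\varepsilon/2$ for all $J\ge N/2$. Below, $O(1)$ denotes quantities bounded in terms of $N$ alone.

*The channel.* There is one component $i=(k,\sigma)$ for each $k\in[N]$ and each label $\sigma\in\{f,g\}$. It has order $k_i=k$ and size $m_i=\lceil e^{L\sigma(k)}\rceil$. We call it *robust* if its label is $f$ and *fragile* otherwise. The input letters are the triples
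$$(i,u,j),\qquad u\in\{0,\ldots,m_i-1\},\quad j\in[k_i].$$
A state is a pair $(r,E)$. Here $E$ is a set of at most $N$ letters from fragile components. The function $r$ assigns a share $r(i,u,j)\in\{0,\ldots,m_i-1\}$ to every letter, subject to
$$\sum_{j=1}^{k_i}r(i,u,j)\equiv u\pmod{m_i}\qquad\text{for all }i,u.\tag{1}$$
On input $x$ the main output is $r(x)$ if $x\notin E$, and $0$ otherwise.

A side output shows the input and the state with probability $\eta>0$, and is an erasure symbol otherwise. This makes the AVC left-invertible. Lemmas 1 and 2 then give $J\overline C_J=G_J$ for all $J$. We take $\eta$ so small that the side output has entropy at most $1$ for every joint law of input and state. It then adds at most $1$ per symbol to any mutual information, and the remaining arguments concern the main output.

*Lower bounds for $J\le N$.* Send the word $(i,u,1),\ldots,(i,u,J)$ and decode by (1). For $i=(J,f)$ no error occurs, so $JC_J^{\max}\ge Lf(J)$. For $i=(J,g)$, each state disturbs at most $N$ values of $u$. Fano's inequality with uniform $u$ gives
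$$G_J\ge\log m_i-\log2-\frac N{m_i}\log m_i\ge Lg(J)-O(1).$$

*Upper bounds for $J\le N$.* Group the positions of a word into classes according to the pair $(i,u)$. The *pattern* of the word consists of this partition and the pair $(i,j)$ at each position. There are $O(1)$ patterns. A class is *complete* if it contains every $j\in[k_i]$.

Let the jammer take $E=\emptyset$ and choose $r$ uniformly subject to (1). Shares of different classes are independent. The distinct shares in an incomplete class are independent and uniform, whatever $u$ is. The output distribution thus depends only on the pattern and on the values $u$ of the complete classes.

The orders of the complete classes sum to at most $J$. Since $f\le g$, and $g$ is non-negative and superadditive, the number of choices for these values is at most
$$\prod_{\text{complete classes}}m_i\le2^N\exp\Bigl(L\sum g(k_i)\Bigr)\le2^Ne^{Lg(J)}.\tag{2}$$
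The capacity of a channel is at most the logarithm of its number of distinct rows. Hence $G_J\le Lg(J)+O(1)$.

To bound $F_J$, keep $r$ uniform and let $E$ consist of the fragile letters of the input word. Now only complete robust classes matter, and (2) holds with $f$ in place of $g$. Hence $F_J\le Lf(J)+O(1)$.

*The range $J>N$.* Such a $J$ is a sum of integers from $[N/2,N]$. Lemma 2 gives $C_J^{\max}\ge L(c-\varepsilon/2)$.

Given $p\in\mathcal P(\mathcal X)$, let $p(i,j)$ be the probability of the letters $(i,\cdot,j)$, and let $j_i$ minimize it over $j$. Consider the state with $E=\emptyset$, $r(i,u,j_i)=u$ and all other shares zero. Its main output has entropy at most
$$\log(2N^2)+\sum_ip(i,j_i)\log m_i\le\log(2N^2)+\max_i\frac{\log m_i}{k_i}\le Lc+O(1).$$
Thus $\overline C_J\le C_\infty\le Lc+O(1)$. In this range $a_J,b_J\in[c-\varepsilon/2,c]$. Taking $L$ large proves the claim for all $J$. ∎

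**Corollary 1.** Let $C_J$ denote either $C_J^{\max}$ or $\overline C_J$. For all $J,K\in\mathbb N$,
$$\inf\frac{C_K}{C_J}=\frac JK\Bigl\lfloor\frac KJ\Bigr\rfloor,$$
where the infimum is over all AVCs with $C_J>0$. In particular, $C_K\ge C_J$ holds for every AVC if and only if $J$ divides $K$.

*Proof of Corollary 1.* Superadditivity gives the lower bound. Theorem 1 with $a_n=b_n=\lfloor n/J\rfloor/n$ shows that it is tight. ∎

So slowing the jammer down from $J$ to $2J-1$ can cost almost half of the capacity.

## IV. Optimal Block Lengths

Theorem 1 is an approximation result, so it cannot decide whether one fixed channel may have infinitely many drops. The next result is exact.

**Theorem 2.** For every AVC, the sets $\{J:C_J^{\max}=C_\infty\}$ and $\{J:\overline C_J=C_\infty\}$ are closed under addition. Conversely, let $\Gamma\subset\mathbb N$ be non-empty and closed under addition. Then there is an AVC with
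$$C_J^{\max}=\overline C_J=C_\infty=\log2\quad(J\in\Gamma),\qquad C_J^{\max}\le\overline C_J<\log2\quad(J\notin\Gamma).$$

*Proof of Theorem 2.* The first claim follows from Lemma 2. For the second, recall that every subsemigroup of $\mathbb N$ is finitely generated. Let $k_1,\ldots,k_n$ generate $\Gamma$, and put
$$\mathcal S=\prod_i[k_i],\qquad\mathcal V=\prod_i\{0,1\}^{k_i}.$$
The inputs are the triples $(i,j,u)$ with $i\in[n]$, $j\in[k_i]$ and $u\in\{0,1\}^{k_i}$. In state $s$ the channel draws $V$ uniformly from $\mathcal V$. If $j=s_i$, it overwrites the component $V_i$ by $u$. The output is $(s,V)$ if $V\ne0$, and a single symbol $0$ if $V=0$.

For $J=k_i$, send $(i,1,u),\ldots,(i,k_i,u)$. If all outputs are $0$, then $u=0$. Otherwise the receiver learns $s$ and reads $u$ at position $s_i$. This conveys $k_i$ bits without error. By Lemma 2, $C_J^{\max}\ge\log2$ for all $J\in\Gamma$.

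Now let $J$ be arbitrary, and let the state $S$ be uniform and independent of $\mathbf X$. Let $t_{ij}$ count the letters $(i,j,\cdot)$ in $\mathbf x$, and put
$$h(\mathbf x,s)=\sum_ik_it_{i,s_i}.$$
Then $\mathbb E\,h(\mathbf x,S)=J$. Given $(\mathbf x,s)$, the word $\mathbf V$ is uniform on a set of $2^{-h(\mathbf x,s)}|\mathcal V|^J$ points. The pairs $(\mathbf Y,S)$ and $(\mathbf V,S)$ determine each other, so
$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf Y,S)=H(\mathbf V|S)-H(\mathbf V|\mathbf X,S)\le J\log2.\tag{3}$$
Thus $\overline C_J\le\log2$ for all $J$, and $C_\infty=\log2$.

If $\overline C_J=\log2$, some input distribution attains equality throughout (3). Then $\mathbf V$ is uniform and independent of $S$. Moreover, $\mathbf X$ and $S$ are conditionally independent given $\mathbf Y$. The event $Z=\{\mathbf Y=0\}=\{\mathbf V=0\}$ therefore has positive probability. Given $Z$, the state is uniform and independent of $\mathbf X$.

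Pick $\mathbf x$ with $\Pr(\mathbf X=\mathbf x|Z)>0$. Then $\Pr(Z|\mathbf x,s)$ is positive and does not depend on $s$. Being positive, it equals $2^{h(\mathbf x,s)}|\mathcal V|^{-J}$. So $h(\mathbf x,\cdot)$ is constant and equals its mean $J$. This writes $J$ as a sum of generators, so $J\in\Gamma$. ∎

**Remark 2.** The converse used only independent uniform block states. The theorem's second claim therefore also holds for the capacity of the corresponding block interference channel in the sense of [3].

For $\Gamma=2\mathbb N$ a smaller channel suffices. Let $j,s\in\{1,2\}$ and $u\in\{0,1\}$. Let $V=u$ if $j=s$, let $V$ be a fair bit otherwise, and output $sV$. The same proof, with $h$ counting the letters with $j=s$, shows that both capacities are half a bit for every even $J$ and strictly smaller for every odd $J$.

## V. Long Blocks

We now turn to noisy channels without special algebraic structure. For $p\in\mathcal P(\mathcal X)$, let $q_s$ be the output distribution of $W_s$, and define
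$$C=\min_sI(p;W_s),\qquad\mathcal A=\{s:I(p;W_s)=C\},\qquad d_s(x)=D\bigl(w(\cdot|x,s)\,\|\,q_s\bigr)-C.$$

**Definition 2 (Regular AVC).** An AVC is *regular* if its rows are strictly positive and pairwise distinct, and there is a strictly positive $p$ such that the $q_s$ are pairwise distinct and
$$\min_{s\in\mathcal A}\langle p',d_s\rangle<0\qquad\text{for all }p'\in\mathcal P(\mathcal X)\setminus\{p\}.\tag{4}$$

Condition (4) says that the optimum is sharp: every move away from $p$ lowers $\min_sI(\cdot\,;W_s)$ to first order. Since $I(p';W_s)\le C+\langle p',d_s\rangle$, it implies $C=C_\infty$.

For a regular AVC, the stochastic matrix
$$T_s(x,x')=\sum_y\frac{w(y|x,s)\,w(y|x',s)\,p(x')}{q_s(y)}$$
is positive semidefinite on $L^2(p)$ and has positive entries. Apart from the eigenvalue $1$, it has eigenvalues $\tau_{s,1},\ldots,\tau_{s,|\mathcal X|-1}\in[0,1)$. They are not all zero, because the rows are distinct. Put
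$$\kappa_s=\frac12\sum_i\Bigl(\log\frac1{1-\tau_{s,i}}-\tau_{s,i}\Bigr)>0.$$

Let $t(\mathbf x)$ be the vector of letter counts of $\mathbf x$, and let $\mathcal T_J$ be the set of all such vectors. For $B>0$, call $t\in\mathcal T_J$ *$B$-central* if $\|t-Jp\|_1\le B$. Let $Q_{s,t}$ be the output distribution of $W_s^J$ when the input is uniform on the words with count vector $t$.

We need two lemmas. The first uses the linear independence argument behind the identifiability of mixtures (cf. [11], [12]).

**Lemma 3 (Disjoint Hulls).** If the rows are pairwise distinct and $J\ge2|\mathcal S|-1$, then $JC_J^{\max}=F_J$.

The second evaluates the limit of a term that Tang and Polyanskiy [9] showed to be bounded. The same eigenvalues appear in the $\chi^2$ bounds of Han and Niles-Weed [13].

**Lemma 4 (Constant Composition).** Fix a regular AVC, $s\in\mathcal S$ and $B>0$. Then
$$D\bigl(W_s^J(\cdot|\mathbf x)\,\|\,Q\bigr)=JC+\langle t(\mathbf x),d_s\rangle-\kappa_s+o(1),$$
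uniformly over words $\mathbf x$ with $B$-central $t(\mathbf x)$ and over mixtures $Q$ of distributions $Q_{s,t'}$ with $B$-central $t'$.

**Theorem 3.** For a regular AVC, define
$$\Phi_J=\log\min_{\nu\in\mathcal P(\mathcal T_J)}\ \max_{s\in\mathcal A}\ \sum_t\nu(t)\,e^{\kappa_s-\langle t,d_s\rangle}.\tag{5}$$
The sequence $\Phi_J$ is bounded, and $\Phi_J\ge\min_{s\in\mathcal A}\kappa_s>0$. For some $\gamma>0$,
$$C_J^{\max}=C_\infty-\frac{\Phi_J}J+o\Bigl(\frac1J\Bigr),\qquad\overline C_J=C_\infty-O(e^{-\gamma J}).$$

**Remark 3.** Under maximum error the jammer can react to the composition of each block. The sender must therefore keep $t$ within bounded distance of $Jp$, which costs $\kappa_s$. The vector $t$ must also be integral, and this causes the oscillation. The upper bound of [2] equals $\overline C_J$ for large $J$, so it sees neither cost.

*Proof of Theorem 3.* For $s\in\mathcal A$ we have $\langle p,d_s\rangle=0$. By (4), homogeneity and compactness, there is $c>0$ with
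$$\min_{s\in\mathcal A}\langle t,d_s\rangle\le-c\,\|t-Jp\|_1\tag{6}$$
for all $t$ in the convex hull of $\mathcal T_J$. A point mass at a count vector nearest to $Jp$ bounds $\Phi_J$ from above. Jensen's inequality and (6), applied to the mean of $\nu$, give the stated lower bound. By Lemma 3, it remains to estimate $F_J$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* The minimax theorem gives $\lambda\in\mathcal P(\mathcal A)$ with
$$\sum_s\lambda_se^{\kappa_s-\langle t,d_s\rangle}\ge e^{\Phi_J}\qquad\text{for all }t\in\mathcal T_J.$$
Choose $B\ge|\mathcal X|$, independent of $J$, with $cB\ge\sup_J\Phi_J+\log(|\mathcal A|/\varepsilon)$. Fix a $B$-central $t_0$ and put
$$Q=(1-\varepsilon)\sum_{s\in\mathcal A}\lambda_sQ_{s,t_0}+\frac\varepsilon{|\mathcal A|}\sum_{s\in\mathcal A}q_s^{\otimes J}.$$

If $t(\mathbf x)$ is $B$-central, write $D_s=D(W_s^J(\cdot|\mathbf x)\|Q_{s,t_0})$ and let $U(s|\mathbf x)$ be proportional to $\lambda_se^{-D_s}$. The log-sum inequality and Lemma 4 give
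$$\begin{aligned}D\bigl(W_U(\cdot|\mathbf x)\,\|\,Q\bigr)&\le-\log(1-\varepsilon)-\log\sum_s\lambda_se^{-D_s}\\&\le JC-\Phi_J-\log(1-\varepsilon)+o(1).\end{aligned}$$

Otherwise, let $U(\cdot|\mathbf x)$ be concentrated on a minimizer $s$ in (6). Since $D(W_s^J(\cdot|\mathbf x)\|q_s^{\otimes J})=JC+\langle t(\mathbf x),d_s\rangle$, we get
$$D\bigl(W_U(\cdot|\mathbf x)\,\|\,Q\bigr)\le JC-cB+\log(|\mathcal A|/\varepsilon)\le JC-\Phi_J.$$

The capacity of $W_U$ is at most $\max_{\mathbf x}D(W_U(\cdot|\mathbf x)\|Q)$. Hence
$$F_J\le JC-\Phi_J-\log(1-\varepsilon)+o(1).$$

*Lower bound.* Let $\nu$ be optimal in (5). By (6),
$$\sum_t\nu(t)e^{c\|t-Jp\|_1}\le|\mathcal A|e^{\Phi_J}.$$
So there is a $B$, independent of $J$, for which the $B$-central vectors have mass at least $e^{-\varepsilon}$. Let $\nu'$ be $\nu$ conditioned on these vectors, and put $Z_s=\sum_t\nu'(t)e^{-\langle t,d_s\rangle}$. Then
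$$\kappa_s+\log Z_s\le\Phi_J+\varepsilon\tag{7}$$
for $s\in\mathcal A$. For large $J$, (7) also holds for $s\notin\mathcal A$, because then $\langle p,d_s\rangle>0$ and $Z_s\to0$.

Let $\mathbf X\sim P$ be obtained by drawing $t$ from $\nu'$ and then a uniform word with count vector $t$. Define the tilted distributions
$$P_s(\mathbf x)=P(\mathbf x)e^{-\langle t(\mathbf x),d_s\rangle}/Z_s,$$
and let $Q_s$ be the output of $W_s^J$ under $P_s$. Let $S$ be generated from $\mathbf X$ by any channel $U$. For each $(\mathbf y,s)$, the function $\mathbf x\mapsto P_s(\mathbf x)W_s^J(\mathbf y|\mathbf x)/Q_s(\mathbf y)$ is a probability distribution. Comparing it with the true posterior gives
$$I(\mathbf X;\mathbf Y,S)\ge\mathbb E\log\frac{P_S(\mathbf X)\,W_S^J(\mathbf Y|\mathbf X)}{P(\mathbf X)\,Q_S(\mathbf Y)}.$$
Given $\mathbf X=\mathbf x$ and $S=s$, Lemma 4 and (7) show that the expectation equals
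$$-\langle t(\mathbf x),d_s\rangle-\log Z_s+D\bigl(W_s^J(\cdot|\mathbf x)\,\|\,Q_s\bigr)=JC-\kappa_s-\log Z_s+o(1),$$
which is at least $JC-\Phi_J-\varepsilon-o(1)$.

The empirical distribution of $\mathbf Y$ concentrates at $q_S$, and the $q_s$ are distinct. Hoeffding's and Fano's inequalities give $H(S|\mathbf Y)=O(e^{-\gamma J})$ for some $\gamma>0$, uniformly in $U$. Since $I(\mathbf X;\mathbf Y)\ge I(\mathbf X;\mathbf Y,S)-H(S|\mathbf Y)$, we obtain
$$F_J\ge JC-\Phi_J-\varepsilon-o(1).$$
Letting $\varepsilon\to0$ proves the first expansion.

*Average error.* For the input $p^{\otimes J}$ and any independent state $S$, the same concentration argument gives
$$I(\mathbf X;\mathbf Y)\ge I(\mathbf X;\mathbf Y|S)-H(S|\mathbf Y)\ge JC-O(e^{-\gamma J}),$$
after decreasing $\gamma$ if necessary. For large $J$ we have $\overline C_J\ge C_J^{\max}>0$. Lemmas 1 and 2 finish the proof. ∎

For binary inputs and two active states, the game (5) has a closed form. Let $\mathcal X=\{0,1\}$ and $\mathcal A=\{1,2\}$. By (4), we can number the states so that
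$$\alpha=d_1(1)-d_1(0)>0,\qquad\beta=d_2(0)-d_2(1)>0.$$
Let $\psi$ be the function of period one given on $[0,1]$ by
$$\psi(\theta)=\log\frac{e^\beta-e^{-\alpha}}{(e^\beta-1)e^{-\alpha\theta}+(1-e^{-\alpha})e^{\beta\theta}}.$$
It vanishes at $0$ and $1$ and is strictly concave in between. Put $\theta_J=Jp(1)+(\kappa_1-\kappa_2)/(\alpha+\beta)$.

**Corollary 2.** For a regular AVC with binary input and $\mathcal A=\{1,2\}$,
$$C_J^{\max}=C_\infty-\frac1J\Bigl(\frac{\beta\kappa_1+\alpha\kappa_2}{\alpha+\beta}+\psi(\theta_J)\Bigr)+o\Bigl(\frac1J\Bigr).$$
Unless both $p(1)=1/2$ and $\psi(\theta_1)=\psi(\theta_2)$, there is $\delta>0$ such that
$$C_{J+1}^{\max}\le C_J^{\max}-\delta/J$$
on a set of $J$ of positive lower density. This occurs on a non-empty open set of AVCs with $|\mathcal X|=|\mathcal Y|=|\mathcal S|=2$.

*Proof of Corollary 2.* Let $z=t(1)-\theta_J$ and $\bar\kappa=(\beta\kappa_1+\alpha\kappa_2)/(\alpha+\beta)$. The two payoffs in (5) are $e^{\bar\kappa}\,\mathbb Ee^{-\alpha z}$ and $e^{\bar\kappa}\,\mathbb Ee^{\beta z}$. By convexity, we may restrict $\nu$ to distributions on two neighbouring integers. Among these, the first payoff decreases with the mean and the second increases. The optimum therefore equalizes them.

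For large $J$ it is supported on $z\in\{-\theta,1-\theta\}$, where $\theta$ is the fractional part of $\theta_J$. If $\xi$ is the weight of $1-\theta$, then
$$e^{\Phi_J-\bar\kappa}=e^{\alpha\theta}\bigl(1-\xi(1-e^{-\alpha})\bigr)=e^{-\beta\theta}\bigl(1+\xi(e^\beta-1)\bigr).$$
Eliminating $\xi$ gives $\Phi_J=\bar\kappa+\psi(\theta_J)$. Consequently,
$$J\bigl(C_J^{\max}-C_{J+1}^{\max}\bigr)=\psi(\theta_J+p(1))-\psi(\theta_J)+o(1).$$

Suppose $p(1)$ is irrational. The continuous function $\psi(\cdot+p(1))-\psi(\cdot)$ is positive at $0$, and $\theta_J$ is equidistributed modulo one. This gives the claim.

Suppose $p(1)$ is rational. Then $\psi(\theta_J)$ is periodic. Since $\psi$ takes each value at most twice modulo one, this sequence is non-constant outside the excluded case. It therefore increases along some residue class of $J$.

For the last claim, take
$$w(1|0,1)=0.4,\quad w(1|1,1)=0.9,\quad w(1|0,2)=0.1,\quad w(1|1,2)=0.6.$$
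Exchanging $0$ and $1$ at both input and output exchanges the states. With $p(1)=1/2$ we find $q_1(1)=0.65$, $q_2(1)=0.35$ and $\alpha=\beta\approx0.038$. So the AVC is regular, and $\kappa_1=\kappa_2$. Here $\psi(\theta_J)$ is $0$ for even $J$ and $\log\cosh(\alpha/2)>0$ for odd $J$.

The curves $I(\cdot\,;W_1)$ and $I(\cdot\,;W_2)$ cross with slopes $\alpha$ and $-\beta$. Under small perturbations of the channel this crossing persists, and all parameters vary continuously. Regularity and the inequality $\psi(\theta_1)\ne\psi(\theta_2)$ therefore hold in a neighbourhood. ∎

## VI. Conclusion

Under synchronized block-restricted jamming, a longer block is guaranteed not to hurt only when its length is a multiple of the old one. We described all capacity sequences up to scaling and uniform approximation, and all non-empty sets of optimal block lengths. For regular channels we found the exact $1/J$ term under maximum error. We have not determined this term when the compound optimum is not sharp. It also remains open whether the average error capacity has infinitely many drops on an open set of channels.

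## Appendix

*Proof of Lemma 2.* The first two inequalities are immediate. The third holds because constant state sequences are admissible.

Split each block of length $J+K$ into its first $J$ and last $K$ positions. The two resulting state sequences are $J$- and $K$-block-restricted. Use one code on each part, with independent messages. The errors at most add under either criterion, which proves superadditivity.

For the limit, fix $\varepsilon\in(0,1/4)$. For large $J$, Lemma 1 gives a code of length $J$ with $M\ge e^{J(C_\infty-\varepsilon)}$ words and maximum error at most $\varepsilon$ for every constant state. Use it as an inner code. The Gilbert–Varshamov argument gives an outer code in $[M]^n$ with distance greater than $4\varepsilon n$ and at least $2^{-n}M^{(1-4\varepsilon)n}$ words.

Given the message and the states, the inner errors are independent. With probability tending to one uniformly, there are at most $2\varepsilon n$ of them, and these are corrected. Hence
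$$C_J^{\max}\ge(1-4\varepsilon)(C_\infty-\varepsilon)-J^{-1}\log2.\qquad∎$$

*Proof of Lemma 3.* By Lemma 1, it suffices to show that the hulls are disjoint. Suppose
$$\sum_s\mu_sW_s^J(\cdot|\mathbf x)=\sum_s\mu'_sW_s^J(\cdot|\mathbf x'),\qquad x_l\ne x'_l.$$
Fix $s$ with $\mu_s>0$. Assign position $l$ to the term $W_s^J(\cdot|\mathbf x')$. Assign distinct further positions to the $2|\mathcal S|-2$ terms whose state is not $s$.

At its position $i$, each of these terms has a factor different from $w(\cdot|x_i,s)$. Distinct probability vectors are linearly independent, so some linear functional vanishes on that factor and equals $1$ on $w(\cdot|x_i,s)$. At unassigned positions, use the sum of the entries. Applying the tensor product of these functionals gives $\mu_s=0$, a contradiction. ∎

*Proof of Lemma 4.* We drop the index $s$ and put $\ell=\log(Q/q^{\otimes J})$. Since $D(W^J(\cdot|\mathbf x)\|q^{\otimes J})=JC+\langle t(\mathbf x),d\rangle$, we must show that the mean of $\ell$ under $W^J(\cdot|\mathbf x)$ tends to $\kappa$. We prove this along an arbitrary sequence of admissible pairs $(\mathbf x,Q)$, which gives uniformity.

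Under $\mathbb P$, let the pairs $(X_l,Y_l)$ be independent with law $p(x)w(y|x)$. As in [9, Proposition 3], Bayes' rule gives
$$\frac{Q_{t'}(\mathbf y)}{q^{\otimes J}(\mathbf y)}=\frac{\mathbb P(t(\mathbf X)=t'\mid\mathbf Y=\mathbf y)}{\mathbb P(t(\mathbf X)=t')}.\tag{8}$$

Let $m=|\mathcal X|-1$ and $\tau=\operatorname{diag}(\tau_i)$. Let $\phi:\mathcal X\to\mathbb R^m$ consist of corresponding orthonormal eigenfunctions of $T$ in $L^2(p)$; they have mean zero. Put $\bar\phi(y)=\mathbb E[\phi(X)|Y=y]$. Then $\mathbb E[\bar\phi(Y)|X]=\tau\phi(X)$, and so
$$\operatorname{Cov}\phi(X)=\mathrm{Id},\qquad\mathbb E\operatorname{Cov}(\phi(X)|Y)=\mathrm{Id}-\tau,\qquad\mathbb E\operatorname{Cov}(\bar\phi(Y)|X)=\tau-\tau^2.$$
The sum $\sum_l\phi(X_l)$ is an injective affine image of $t(\mathbf X)$. It is $O(1)$ when $t(\mathbf X)$ is $B$-central.

In both probabilities in (8), the $X_l$ are independent, with laws from a fixed finite set of strictly positive distributions. The characteristic function of $m$ of the letter counts is therefore bounded in modulus by $e^{-c'J\|\xi\|^2}$ on $[-\pi,\pi]^m$, for some $c'>0$. Fourier inversion and dominated convergence give the lattice local limit theorem, uniformly in $\mathbf y$ and $t'$.

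Apply it to the numerator and denominator of (8), and average over $t'$. Uniformly in $\mathbf y$,
$$e^{\ell(\mathbf y)}=(\det\Sigma)^{-1/2}\exp\Bigl(-\tfrac12\zeta^{\mathsf T}\Sigma^{-1}\zeta\Bigr)+o(1),\tag{9}$$
where
$$\zeta=J^{-1/2}\sum_l\bar\phi(y_l),\qquad\Sigma=J^{-1}\sum_l\operatorname{Cov}(\phi(X)|Y=y_l).$$
The matrices $\Sigma$ are uniformly positive definite, so $\ell$ is bounded above.

Under $W^J(\cdot|\mathbf x)$, the matrix $\Sigma$ tends to $\mathrm{Id}-\tau$ in probability. The vector $\zeta$ has mean $O(J^{-1/2})$ and converges in law to $\mathcal N(0,\tau-\tau^2)$. By (9), $\ell$ converges in law to
$$-\tfrac12\sum_i\log(1-\tau_i)-\tfrac12\sum_i\tau_iN_i^2,$$
with independent standard normal $N_i$. This variable has mean $\kappa$.

It remains to control the lower tail. Let $t=t(\mathbf x)$, and let $\omega$ be the smallest entry of $W$. Changing at most $B$ letters of $\mathbf x$ produces any $B$-central count vector $t'$. Averaging over permutations gives $Q_t\le\omega^{-B}Q_{t'}$, and hence $Q_t\le\omega^{-B}Q$. Since $\ell$ is permutation invariant,
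$$W^J(\ell<-u\mid\mathbf x)=Q_t(\ell<-u)\le\omega^{-B}Q(\ell<-u)\le\omega^{-B}e^{-u}.$$
Thus $\ell$ is uniformly integrable, and its mean converges to $\kappa$. ∎
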